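# The Exact Complexity of Value of Information in Naive Bayes Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker can often afford only a few of the tests that bear on a decision. Krause and Guestrin (2009) proved that finding the most valuable subset of tests is $\mathbf{NP^{PP}}$-complete in polytree graphical models. For Naive Bayes models they proved $\mathbf{PP}$-hardness, and for adaptive testing they gave lower bounds without matching upper bounds.

We close both gaps. In Naive Bayes models, subset selection is $\mathbf{NP^{PP}}$-complete and conditional planning is $\mathbf{PSPACE}$-complete. This holds with two equally likely classes, binary tests of unit cost, and classification accuracy as the objective. More generally, for every fixed utility function, either observations are always worthless or both completeness results hold. The same is true when observations incur penalties and there is no budget.

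## 1. Introduction

Information usually has a price, and a decision maker must weigh that price against the better decisions it allows. Value of information (Howard, 1966) makes this comparison precise. As a running example, consider a physician who must decide whether a patient has a certain disease. There are $n$ tests, each with known sensitivity and specificity, and their results are independent given the patient's condition. At most $B$ tests can be performed, each at most once. She may order them all together, which is *subset selection*, or let each result guide her next choice, which is *conditional planning*. Which tests give her the best chance of a correct diagnosis?

Krause and Guestrin (2009) studied such questions for graphical models. They gave dynamic programs for chains, and proved that subset selection is $\mathbf{NP^{PP}}$-complete for polytrees. The physician's model is a much simpler polytree, a Naive Bayes model, and for this class they proved $\mathbf{PP}$-hardness. Both of their reductions store a Boolean formula in variables whose domains grow with the formula, and both use a utility function tailored to the instance. Neither applies to two classes and binary tests. In that case, *evaluating* a given set of tests is known to be $\#\mathbf{P}$-hard (Bhattacharyya et al., 2023), but this does not determine the complexity of choosing the tests.

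We show that the physician's problem is already as hard as the problem on arbitrary polytrees. Our contributions, compared with the earlier bounds in Table 1, are as follows.

- Subset selection is $\mathbf{NP^{PP}}$-complete for Naive Bayes models with a uniform binary class, binary features, unit costs and accuracy as the reward (Theorem 3).
- Conditional planning is $\mathbf{PSPACE}$-complete under the same restrictions (Theorem 5). This also settles its complexity on polytrees.
- Both classifications hold for every fixed utility function without a dominant action, and for penalties as well as budgets.
- Both extend to every efficiently constructible family of trees with polynomially many leaves (Corollary 8).

| Problem | Krause and Guestrin (2009), unbounded domains | This paper, binary variables |
|---|---|---|
| Subset selection, Naive Bayes | $\mathbf{PP}$-hard | $\mathbf{NP^{PP}}$-complete |
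| Subset selection, polytrees | $\mathbf{NP^{PP}}$-complete | $\mathbf{NP^{PP}}$-complete |
| Conditional planning, Naive Bayes | $\mathbf{PP}$-hard | $\mathbf{PSPACE}$-complete |
| Conditional planning, polytrees | $\mathbf{NP^{PP}}$-hard | $\mathbf{PSPACE}$-complete |

Table 1: Complexity of optimizing decision-theoretic value of information.

## 2. Problem Statement

A Naive Bayes model consists of a hidden class variable $Y$ with finite domain and features $X_1,\dots,X_n$ that are independent given $Y$. Throughout, the features are binary, and only they can be observed. All numbers in the input are rationals written in binary.

A *conditional plan* $\pi$ is a binary tree whose internal nodes are labeled with features, with no label repeated along a path. A leaf $\ell$ determines a set $\mathcal A(\ell)$ of observed features together with their values. We identify a *subset* $\mathcal A$ with a plan that observes $\mathcal A$ on every path.

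### 2.1 Optimization Criteria

A utility function $U$ assigns a rational number $U(a,y)$ to each of finitely many actions $a$ and each class $y$. The reward at a leaf is the expected utility of the best action,

$$R(\ell)=\max_a\sum_y P(y\mid \ell)\,U(a,y).$$

Our running example uses *accuracy*, for which $a,y\in\{0,1\}$ and $U(a,y)=\mathbf 1[a=y]$.

An action is *dominant* if it maximizes $U(\cdot,y)$ for every $y$. If there is a dominant action, all plans have the same expected reward, and it is optimal to observe nothing. We call $U$ *nontrivial* if it has no dominant action.

### 2.2 Budgets and Penalties

Observing feature $i$ incurs a penalty $C_i\ge0$, and the value of a plan is

$$J(\pi)=\sum_\ell P(\ell)\Big[R(\ell)-\sum_{i\in\mathcal A(\ell)}C_i\Big].$$

In addition, features may have integer costs, whose sum on each path must not exceed a budget $B$. Our upper bounds allow both restrictions together. Our lower bounds hold in each of two special cases.

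- In the **cardinality setting**, there are no penalties, and each path observes at most $B\le n$ features.
- In the **penalty setting**, there is no budget.

For fixed $U$, the *subset selection problem* asks, given a model, its costs and a threshold $c$, whether some feasible subset has value at least $c$. The *conditional planning problem* asks the same about plans.

## 3. Linearizing Rewards

All our reductions rest on one observation. If the physician is nearly undecided and the tests are weak, then each result adds a small mean-zero increment to her belief. Up to an affine function, her reward is the positive part of the sum of these increments.

Accordingly, a *step* is a random variable with mean zero and two rational values $-d<0<u$. It takes the value $u$ with probability $d/(u+d)$, and its variance is $ud$. A *walk instance* consists of a rational starting point $\theta$, independent steps $Z_1,\dots,Z_n$, and either a cardinality bound or penalties. Plans and subsets are defined as before, with steps in place of features. The *position* at a node is $\theta$ plus the sum of the steps observed so far. Writing $S_\pi$ for the final position and $\mathcal A_\pi$ for the set of observed steps, the objective is

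$$W(\pi)=\mathbb E\Big[S_\pi^+-\sum_{i\in\mathcal A_\pi}C_i\Big],\qquad x^+=\max\{x,0\}.$$

**Proposition 1 (Linearization).** *Fix a nontrivial $U$. Given a walk instance and a rational $g>0$, one can compute in polynomial time a Naive Bayes instance in the same setting, with one feature per step and the same feasible plans, and rationals $\lambda_0$ and $\lambda_1>0$, such that every plan satisfies*

$$\Big|\frac{J(\pi)-\lambda_0}{\lambda_1}-W(\pi)\Big|<g.$$

*If $U$ is accuracy and $\theta=0$, the prior on $Y$ is uniform.*

The condition $\theta=0$ can always be arranged.

**Proposition 2 (Centering).** *For either optimization problem and in either setting, a walk instance can be transformed in polynomial time into one with $\theta=0$. The new optimum is a strictly increasing affine function of the old one, with coefficients computable in polynomial time.*

A *gap reduction* maps an instance of a decision problem, in polynomial time, to a walk instance and rationals $c$ and $g>0$. The optimum must be at least $c+g$ for yes-instances and at most $c-g$ for no-instances. Proposition 2 preserves this property after adjusting $c$ and $g$. Proposition 1 then gives an equivalent Naive Bayes instance with threshold $\lambda_0+\lambda_1c$. It therefore suffices to construct gap reductions.

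## 4. Theoretical Limits

We now state the main results and explain the constructions. All proofs are in the Appendix.

### 4.1 Complexity Classes

We use the inclusions $\mathbf{NP}\subseteq\mathbf{PP}\subseteq\mathbf{NP^{PP}}=\mathbf{NP^{\#P}}\subseteq\mathbf{PSPACE}$ and two complete problems. EMAJSAT asks, for a Boolean formula $\phi(x,y)$, whether there is an $x$ such that more than half of all $y$ satisfy $\phi(x,y)$. It is $\mathbf{NP^{PP}}$-complete (Littman, Goldsmith, & Mundhenk, 1998). We allow arbitrary formulas, since restricting majority problems to 3CNF can lower their complexity (Akmal & Williams, 2021). Deciding the truth of a quantified Boolean formula is $\mathbf{PSPACE}$-complete (Stockmeyer & Meyer, 1973). Completeness refers to polynomial-time many-one reductions.

### 4.2 Complexity of Subset Selection

**Theorem 3 (Subset selection in Naive Bayes models).** *For every nontrivial utility function, subset selection with binary features is $\mathbf{NP^{PP}}$-complete, in both the cardinality setting and the penalty setting. For accuracy, this holds even with a uniform prior.*

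With a uniform prior, the accuracy of $\mathcal A$ is $(1+d_{\mathcal A})/2$, where $d_{\mathcal A}$ is the total variation distance between the two class-conditional distributions of $X_{\mathcal A}$. So it is also $\mathbf{NP^{PP}}$-complete to decide whether two product distributions on $\{0,1\}^n$ have distance at least $c$ on some $B$ coordinates.

The obstacle in the proof is that we want to reward a number of solutions, which is an irregular function of the position, while $x^+$ is convex. We overcome it by adding noise that turns $x^+$ into a parabola plus the desired count.

**Lemma 4 (Counting with noise).** *Given integers $b_1,\dots,b_h,T$ and $H\ge1$, let*

$$N(t)=\big|\{v\in\{0,1\}^h: t+b\cdot v=T\}\big|.$$

*One can compute in polynomial time a rational $\theta$, independent symmetric steps $G_1,\dots,G_\nu$ with $|G_i|\ge H$, and rationals $q_0,q_1$ and $q_2>0$, such that for all integers $|t|\le H$,*

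$$\mathbb E\Big(\theta+t+\sum_iG_i\Big)^+=q_0+q_1t+q_2t^2+2^{-\nu}N(t).$$

The noise steps are so large that it is always optimal to select them. We give all other steps the same variance. The parabola then contributes equally to all competing subsets, and only the count distinguishes them.

### 4.3 Complexity of Conditional Planning

**Theorem 5 (Conditional planning in Naive Bayes models).** *For every nontrivial utility function, conditional planning with binary features is $\mathbf{PSPACE}$-complete, in both the cardinality setting and the penalty setting. For accuracy, this holds even with a uniform prior.*

Lemma 4 does not help here, because a plan can look at the noise before choosing anything else. In the cardinality setting we use a game instead.

An *offer game* is given by integers $m\ge1$ and $r\ge0$, and by $n\ge m+r$ items with integer weights $w_i$. In each round, Proposer offers an item that she has not offered before, and Chooser accepts or rejects it. He may reject at most $r$ items in total. The game ends when $m$ items have been accepted, and Proposer wins if their weights sum to zero.

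**Lemma 6 (Hardness of offer games).** *It is $\mathbf{PSPACE}$-hard to decide whether Proposer has a winning strategy.*

Each item becomes a test that is rarely positive, and $m$ positive results are needed to change the decision. A heavier item gives stronger evidence but is positive less often. We balance these effects so that a leaf with $m$ positive results of scaled total weight $x$ contributes, to leading order, in proportion to $(1+x)e^{-x}$. This function is maximized exactly at $x=0$, so the best plans are Proposer's winning strategies, if she has any.

The difficulty extends to carrying out and storing optimal plans.

**Corollary 7 (Executing and representing plans).** *Fix a nontrivial utility function and consider the cardinality setting. Finding the first observation of an optimal plan is $\mathbf{PSPACE}$-hard. Moreover, unless $\mathbf{PSPACE}=\mathbf{NP^{PP}}$, optimal plans cannot in general be represented by polynomial-size circuits that map past observations to the next one.*

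## 5. Consequences for More General Graphical Models

Krause and Guestrin (2009, Section 4.3) note that their dynamic programs extend to trees with a bounded number of leaves. Our results imply that a polynomial number of leaves makes optimization intractable, whatever the shape of the tree.

**Corollary 8 (Trees with many leaves).** *Let $\mathcal T_n$ be a tree with at least $n$ leaves, constructible in time polynomial in $n$. For Bayesian networks with binary variables on these trees, with integer costs and accuracy on one variable as the reward, subset selection is $\mathbf{NP^{PP}}$-complete and conditional planning is $\mathbf{PSPACE}$-complete. Conditional planning is also $\mathbf{PSPACE}$-complete on general discrete polytrees with a decision-theoretic reward at each variable.*

For example, the corollary covers selecting emissions, in any order, from a nonstationary Hidden Markov Model with two states and two symbols.

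## 6. Related Work

### 6.1 Value of Information in Graphical Models

The closest work is that of Krause and Guestrin (2009). Our Theorem 3 strengthens their Corollary 4 and Theorem 5, and our Theorem 5 strengthens both parts of their Corollary 6. Chen, Choi, and Darwiche (2014) study the same-decision probability, a different criterion for gathering information. Dean, Zhang, Jasin, and Liu (2026) prove $\mathbf{NP}$-hardness of a query design problem with many class labels. Berker et al. (2026) classify another quantity called value of information, namely the largest gain from additional information over all payoffs in an explicitly given decision tree.

### 6.2 Distances Between Product Distributions

Bhattacharyya et al. (2023) prove that computing the total variation distance between product distributions is $\#\mathbf P$-complete. They isolate the outcomes with a prescribed likelihood ratio by subtracting two distances. Lemma 4 also uses a finite difference to isolate exact solutions. Since we must maximize the result, we realize the difference within a single instance. The distance can be approximated efficiently (Feng, Guo, Jerrum, & Wang, 2023), which is consistent with our results on exact optimization.

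### 6.3 Probabilistic Planning and Sequential Testing

Finite-horizon planning under partial observability is $\mathbf{PSPACE}$-complete (Papadimitriou & Tsitsiklis, 1987). That reduction uses a growing hidden state space, whereas our hidden state is one bit that never changes. For a related budgeted learning problem, Madani, Lizotte, and Greiner (2004) prove $\mathbf{NP}$-hardness and membership in $\mathbf{PSPACE}$. Our penalty setting is a version of classical sequential testing (Wald & Wolfowitz, 1948) in which the tests differ and cannot be repeated.

Several ingredients of our proofs are known. Encoding constraints in the digits of one equation is standard (Karp, 1972), and quantified subset sum is known to be $\mathbf{PSPACE}$-complete (Travers, 2006). Dean, Goemans, and Vondrák (2005) prove $\mathbf{PSPACE}$-hardness for adaptive packing, and the encoding of a formula by random items in our penalty reduction is in the spirit of theirs. Lemma 9 rests on an elementary case of the convex order (Blackwell, 1953).

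## 7. Conclusions

We have determined the complexity of optimizing decision-theoretic value of information in Naive Bayes models, for every fixed utility function. Unless observations are worthless, subset selection is $\mathbf{NP^{PP}}$-complete and conditional planning is $\mathbf{PSPACE}$-complete. One hidden bit and binary tests suffice.

Our reductions use probabilities with polynomially many bits and produce exponentially small gaps, so they do not exclude approximation schemes. They also use a corner in the reward function. They leave open the classification for probabilities given in unary and for smooth rewards such as entropy.

## Appendix A

We begin with two elementary lemmas. A step $Z$ *spans* a step $Z'$ if both values of $Z'$ lie in the closed interval between the values of $Z$.

**Lemma 9 (Large and free steps).** *In a walk instance:*

*(a) Adding an observation of penalty zero to a subset, or at a leaf of a plan, does not decrease $W$.*

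*(b) In the cardinality setting, replacing a step of a subset by an unused step that spans it does not decrease $W$.*

*(c) Some optimal plan observes $Z$ first if $Z$ has penalty zero in the penalty setting, or if $Z$ spans all other steps and $B\ge1$ in the cardinality setting.*

**Proof.** If $Z$ spans $Z'$, then for every real $s$,

$$s^+\le\mathbb E(s+Z')^+\le\mathbb E(s+Z)^+ .$$

The first inequality is Jensen's. For the second, $z\mapsto(s+z)^+$ lies below its chord between the two values of $Z$, and the chord has the same expectation under $Z$ and $Z'$. Conditioning on the other observed steps gives (a) and (b).

For (c), we modify an optimal plan so that every path observes $Z$. In the penalty setting, append $Z$ wherever it is missing. In the cardinality setting, extend all paths to length $B$, and replace the last observation by $Z$ on each path that avoids $Z$. By the displayed inequalities, the plan remains optimal. Now observe $Z$ first and simulate this plan. For each realization of the steps, the observed set is unchanged. □

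**Lemma 10 (Encoding by one equation).** *The following can be computed in polynomial time.*

*(a) From a system of integer linear equations, one such equation with the same $0/1$ solutions.*

*(b) From a Boolean formula $\phi(u)$, an integer linear equation in $u$ and auxiliary $0/1$ variables. For each $u$, it has exactly one solution if $\phi(u)$ holds, and none otherwise.*

**Proof.** For (a), choose an integer $K$ that exceeds the absolute difference between the two sides of each equation at every $0/1$ point. Multiply equation $j$ by $K^j$ and add. If $j$ is the first violated equation, the total difference is nonzero modulo $K^{j+1}$.

For (b), write $\phi$ as a circuit of NAND gates. For a gate with inputs $x,y$ and output $z$, impose $x+y+2z-s=2$ with a new bit $s$. Given $x$ and $y$, this has a unique solution, in which $z=\mathrm{NAND}(x,y)$. Require the output of the circuit to be $1$, and apply (a). □

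**Proof of Proposition 1.** Let $D$ be a minimal set of classes that have no common optimal action. It exists because $U$ is nontrivial, and $|D|\ge2$. Fix $y_1\in D$. Let $\mu_t$ give probability $t$ to $y_1$ and spread $1-t$ uniformly over $D\setminus\{y_1\}$, and put

$$v(t)=\max_a\mathbb E_{\mu_t}U(a,Y).$$

This function is convex and piecewise linear. By minimality of $D$, it equals the affine function $\mathbb E_{\mu_t}\max_aU(a,Y)$ at $t=0$ and $t=1$. It is strictly smaller in between, since $D$ has no common optimal action. Hence $v$ has a rational breakpoint $t^*\in(0,1)$, near which

$$v(t)=\alpha(t)+\kappa\,(t-t^*)^+ \tag{1}$$

with $\alpha$ affine and $\kappa>0$. Choose a rational $\rho\in(0,1)$ such that (1) holds whenever $t/(1-t)=\Lambda t^*/(1-t^*)$ with $|\Lambda-1|\le\rho$. These quantities depend only on $U$.

Let $Z_i$ take the value $z_i(x)$ with probability $p_i(x)$, for $x\in\{0,1\}$. Set

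$$M=1+|\theta|+\sum_i\max_x|z_i(x)|+\sum_iC_i,\qquad \delta=\min\Big\{\frac{\rho}{2M},\frac{g}{4M^2}\Big\}.$$

The prior is $\mu_q$, where $q/(1-q)=(1+\delta\theta)\,t^*/(1-t^*)$, and

$$P(X_i=x\mid y)=\begin{cases}p_i(x)\,(1+\delta z_i(x)),& y=y_1,\\ p_i(x),&\text{otherwise.}\end{cases}$$

These are distributions because $\mathbb EZ_i=0$ and $\delta|z_i(x)|\le1/2$. Put $\lambda_0=\alpha(q)$ and $\lambda_1=\kappa(1-q)t^*\delta$, and give feature $i$ the penalty $\lambda_1C_i$.

Consider a leaf $\ell$ with probability $p(\ell)$ and position $S$ in the walk. Let

$$\Gamma=\prod_{i\in\mathcal A(\ell)}(1+\delta z_i(x_i)),\qquad \Lambda=(1+\delta\theta)\Gamma .$$

Expanding the products gives

$$|\Lambda-1-\delta S|\le e^{\delta M}-1-\delta M\le\delta^2M^2,\qquad |\Lambda-1|,\,|\Gamma-1|\le2\delta M\le\rho .$$

The posterior at $\ell$ is $\mu_t$ with $t/(1-t)=\Lambda t^*/(1-t^*)$, so (1) applies. Moreover,

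$$P(\ell)=p(\ell)(1-q+q\Gamma),\qquad P(\ell)(t-t^*)=(1-q)t^*p(\ell)(\Lambda-1).$$

The posterior $t$ has expectation $q$. The expected reward is therefore

$$\lambda_0+\lambda_1\sum_\ell p(\ell)\Big(\frac{\Lambda-1}{\delta}\Big)^+,$$

and the sum is within $\delta M^2$ of $\mathbb ES_\pi^+$. Since $|P(\ell)-p(\ell)|\le2\delta M\,p(\ell)$, the expected penalty divided by $\lambda_1$ is within $2\delta M^2$ of that in the walk. The total error is at most $3\delta M^2<g$.

For accuracy, $t^*=1/2$, so $\theta=0$ gives $q=1/2$. □

**Proof of Proposition 2.** Let $K=1+|\theta|+\sum_i\max|Z_i|$. Start at $0$, and add a step $G_1$ with values $-K,2K$ and a step $G_2$ with values $\theta-2K,3K$. Increase the budget by two, or give the new steps penalty zero. Step $G_2$ spans $G_1$, which spans every original step. By Lemma 9(a,b), some optimal subset contains both. By two applications of Lemma 9(c), some optimal plan begins with both.

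There are three cases after these two observations.

- With probability $(2K-\theta)/(5K-\theta)$, we have $G_2=3K$. The position then stays positive, and its conditional mean is $3K$ whatever else is observed.
- With probability $\omega=K/(5K-\theta)$, the position is $\theta$, and we face the original instance.
- Otherwise the position is $\theta-3K$, and it stays negative.

Hence the new optimum is $3K(2K-\theta)/(5K-\theta)$ plus $\omega$ times the old one, provided the penalties are also weighted by $\omega$. For plans this is automatic, because a plan can stop in the first and third cases. For subsets, we multiply the original penalties by $\omega$. □

**Proof of Theorem 3.** *Membership.* The expected reward of $\mathcal A$ is $\sum_{x_{\mathcal A}}\max_a\sum_yP(y,x_{\mathcal A})U(a,y)$. Shift $U$ to be nonnegative and multiply by the product of all denominators in the input. Each summand becomes a nonnegative integer computable in polynomial time, so the sum is a $\#\mathbf P$ function. We guess $\mathcal A$ and evaluate it with one oracle call.

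*Hardness.* Let $\phi(x,y)$ be an EMAJSAT instance with $x\in\{0,1\}^s$, $s\ge1$. Let $N_0$ be the least integer exceeding half the number of assignments to $y$. Lemma 10(b) gives an equation

$$\sum_{i=1}^sa_ix_i+\sum_{j=1}^hb_jv_j=T_0,$$

where $v$ consists of $y$ and the auxiliary variables. For each $x$, its solutions $v$ correspond bijectively to the assignments $y$ satisfying $\phi(x,y)$. Put $a_{s+1}=\dots=a_{2s}=0$ and

$$K=1+|T_0|+\sum_i|a_i|+\sum_j|b_j|,\qquad d_i=K-a_i,\qquad T=T_0-sK .$$

Note that $1\le d_i\le2K$. Define $N$ as in Lemma 4, and write $d(I)=\sum_{i\in I}d_i$ for $I\subseteq\{1,\dots,2s\}$. Then $N(-d(I))$ counts the solutions $v$ of

$$\sum_{i\in I}a_i+b\cdot v-T_0=(|I|-s)K.$$

It is zero unless $|I|=s$. If $|I|=s$, it counts the $y$ satisfying $\phi(x,y)$, where $x$ is the indicator vector of $I\cap\{1,\dots,s\}$. Every $x$ arises from such an $I$. Thus $\phi$ is a yes-instance exactly when $\max_IN(-d(I))\ge N_0$.

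Let $Q=2^{h+5}sK^2\prod_id_i$. For $i\le2s$, create a step $Z_i$ with the integer values $-d_i$ and $Q/d_i$. It has variance $Q$, and it is positive with probability at most $4K^2/Q$. Let $S_I=\sum_{i\in I}Z_i$. Then $|S_I|\le H:=2sQ$, and $S_I=-d(I)$ except with probability at most $8sK^2/Q\le2^{-h-2}$. Since $0\le N\le2^h$,

$$\big|\mathbb EN(S_I)-N(-d(I))\big|\le\tfrac14. \tag{2}$$

Take $\theta$ and $G_1,\dots,G_\nu$ from Lemma 4. Each $G_j$ spans each $Z_i$. The subset consisting of all $G_j$ and the steps in $I$ has expected reward

$$q_0+q_2Q|I|+2^{-\nu}\,\mathbb EN(S_I). \tag{3}$$

In the cardinality setting, let $B=\nu+s$. By Lemma 9(a,b), some optimal subset has this form with $|I|=s$. By (2) and (3), we obtain a gap reduction with

$$c=q_0+q_2Qs+2^{-\nu}(N_0-\tfrac12),\qquad g=2^{-\nu-2}.$$

In the penalty setting, give each $G_j$ penalty zero and each $Z_i$ penalty $q_2Q$. Some optimal subset again contains every $G_j$, and the penalties cancel the middle term of (3). We use $c=q_0+2^{-\nu}(N_0-\frac12)$ and the same $g$. □

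**Proof of Lemma 4.** Let $M=2^e$ be the least power of two exceeding $H+|T|+\sum_j|b_j|$. Form the following lists of integers:

- the list $(0,-b_j)$, for each $j=1,\dots,h$;
- the list $(0,2^i)$, for each $i=0,\dots,e-1$;
- the list $\Omega=(-M,-M,-M,\;2-M,\;-1,\;1,1,1)$.

Number the lists from $1$, and let $u_{j,i}$ be entry $i$ of list $j$. There are $\nu=2h+2e+8$ entries. Put $D=2H+|T|+\sum_{j,i}|u_{j,i}|$. For each entry, take an independent fair bit $\xi_{j,i}$ and create the step

$$(8^jD+u_{j,i})\,(\tfrac12-\xi_{j,i}).$$

It is symmetric and has absolute value at least $H$. Set

$$\theta=-T+\sum_j8^jD-\tfrac12\sum_{j,i}(8^jD+u_{j,i}).$$

With $n_j=\sum_i\xi_{j,i}$ and $E=\sum_j8^j(n_j-1)$, the sum of $\theta$, $t$ and all these steps is

$$\Big(t-T-\sum_{j,i}\xi_{j,i}u_{j,i}\Big)-DE. \tag{4}$$

The expression in parentheses has absolute value less than $D$. So if $E\ne0$, then (4) is positive exactly when $E<0$. The digits $n_j-1$ lie in $\{-1,\dots,7\}$, so $E$ has the sign of its highest nonzero digit, and it vanishes only if all digits do.

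*The event $E<0$.* This is the disjoint union over $j$ of the events that $n_j=0$ and $n_k=1$ for all $k>j$. Conditioned on one such event, the lists remain independent, and each has at most eight bits. The probability of the event and the conditional mean of (4) can thus be computed in polynomial time. The contribution of $E<0$ to the expectation is therefore an affine function of $t$ with computable coefficients.

*The event $E=0$.* Here the bits select one entry from each list, and each selection has probability $2^{-\nu}$. The contribution is

$$2^{-\nu}\sum_{v\in\{0,1\}^h}f(t-T+b\cdot v),\qquad f(x)=\sum_{\omega\in\Omega}\sum_{i=0}^{M-1}(x-\omega-i)^+, \tag{5}$$

where entries of $\Omega$ are counted with multiplicity. All arguments of $f$ are integers with $|x|\le M-1$.

For integers $x$, let $\tau(x)=\sum_{i\ge0}(x-i)^+$. Then $\tau(x)=0$ for $x\le0$, and $\tau(x)=x(x+1)/2$ for $x\ge-1$. The inner sum defining $f$ equals $\tau(x-\omega)-\tau(x-\omega-M)$. For $|x|\le M-1$, this gives

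$$f(x)=\big[3\tau(x+M)+\tau(x+M-2)\big]+\big[\tau(x+1)-3\tau(x)+3\tau(x-1)-\tau(x-2)\big].$$

On this range, the first bracket is a quadratic polynomial with leading coefficient $2$. The second bracket is $0$ for $x\le-1$ and $1$ for $x=0$. For $x\ge1$ it is a third difference of a quadratic, and hence $0$.

The second bracket therefore contributes exactly $2^{-\nu}N(t)$ to (5). The first contributes a quadratic in $t$ with positive leading coefficient. Its coefficients can be computed from the mean $\frac12\sum_jb_j$ and the variance $\frac14\sum_jb_j^2$ of $b\cdot v$ under uniform $v$. □

**Proof of Theorem 5.** *Membership.* For a partial observation $x_{\mathcal A}$, consider the optimal value from that point on, multiplied by $P(x_{\mathcal A})$. It is the maximum of the weighted value of stopping and, over all affordable unobserved features, the sum of the corresponding quantities for the two outcomes. This recursion has depth at most $n$, and all its values share a denominator of polynomial length. Depth-first evaluation uses polynomial space.

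*Hardness in the cardinality setting.* We reduce from offer games (Lemma 6). Write $w(F)=\sum_{i\in F}w_i$, and put

$$B=m+r,\qquad \eta=\frac1{2+2\sum_i|w_i|},\qquad \varepsilon=\frac{\eta^2}{200\,B\,2^B}.$$

Using the Taylor series of the exponential, compute in polynomial time rationals $p_i$ with

$$(1-\varepsilon)\,\varepsilon e^{-\eta w_i}\le p_i\le\varepsilon e^{-\eta w_i}.$$

In particular, $p_i\le2\varepsilon$. Let $\xi_i$ be independent bits with mean $p_i$, and define

$$\theta=1-2m,\qquad Z_i=(2+\eta w_i)(\xi_i-p_i).$$

By Lemma 9(a), it suffices to consider *full* plans, in which every path has length $B$. Read the observation of $Z_i$ as an offer of item $i$, and $\xi_i=1$ as its acceptance. A full plan then defines a strategy for Proposer. Conversely, every strategy extends to a full plan, since $n\ge B$. The plays against a strategy correspond bijectively to the $\binom Bm$ leaves with exactly $m$ acceptances, by truncating each path at its $m$-th acceptance.

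Consider a leaf with accepted set $F$, and let $x=\eta w(F)\in[-\frac12,\frac12]$. Its probability is $\zeta\,\varepsilon^{|F|}e^{-x}$ for some $\zeta\in[1-2B\varepsilon,1]$. Its position is

$$1+2(|F|-m)+x-d,\qquad\text{where } 0\le d\le5B\varepsilon .$$

Let $\psi(x)=(1+x)e^{-x}\le1$. The contribution of the leaf to $W$ is zero if $|F|<m$, and at most $4B\varepsilon^{m+1}$ if $|F|>m$. If $|F|=m$, it lies between $\varepsilon^m(\psi(x)-12B\varepsilon)$ and $\varepsilon^m\psi(x)$. Summing over the $2^B$ leaves gives

$$\Big|\varepsilon^{-m}W(\pi)-\sum_{\text{leaves with }|F|=m}\psi(\eta w(F))\Big|\le12B2^B\varepsilon<\frac{\eta^2}{16}. \tag{6}$$

For $|x|\le\frac12$ we have $1-\psi(x)=\int_0^xse^{-s}\,ds\ge x^2/4$. If the strategy is winning, the sum in (6) equals $\binom Bm$. Otherwise some $w(F)$ is a nonzero integer, and the sum is at most $\binom Bm-\eta^2/4$. We obtain a gap reduction with

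$$c=\varepsilon^m\Big(\binom Bm-\frac{\eta^2}8\Big),\qquad g=\frac{\varepsilon^m\eta^2}{16}.$$

*Hardness in the penalty setting.* Apply Lemma 10(b) to the matrix of a quantified Boolean formula in prenex form, and quantify the auxiliary variables existentially and last. This shows that it is $\mathbf{PSPACE}$-hard to decide sentences of the form

$$\mathsf Q_1u_1\cdots\mathsf Q_mu_m:\quad\sum_{j=1}^ma_ju_j=T, \tag{7}$$

where $u_j\in\{0,1\}$ and $\mathsf Q_j\in\{\exists,\forall\}$.

Create an *ordinary* step for each triple $(j,\gamma,b)$, consisting of a layer $1\le j\le m$, a guess $\gamma\in\{0,1\}$ and a bit $b$. Each has an outcome $o\in\{0,1\}$. Call a set of step–outcome pairs *good* if the following hold:

1. It contains exactly one pair from each layer.
2. For $j\ge2$, the guess in layer $j$ equals the outcome in layer $j-1$.
3. The equation in (7) holds when $u_j$ is the bit in existential layers and the outcome in universal layers.

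These conditions are linear equations in the indicator vector of the set. By Lemma 10(a), there are integers $w_{i,o}$ and $T^*$ such that a set is good exactly when its weights sum to $T^*$. Put

$$K=1+|T^*|+\sum_{i,o}|w_{i,o}|,\qquad H=(4m+1)K,\qquad\theta=-T^*.$$

Ordinary step $i$ has the value $w_{i,0}-K$ on outcome $0$ and $w_{i,1}+K$ on outcome $1$. After ordinary steps alone, the position lies strictly between $-H$ and $H$. It is a multiple of $K$ exactly when the observed pairs form a good set.

For each integer $|k|\le m$, add a *finishing* step with values $-H-kK$ and $H-kK$. Give every step $Z$, of either kind, the penalty $\operatorname{Var}(Z)/(4H)$.

Under any plan the position is a martingale. Hence $\mathbb ES_\pi=\theta$, and the expected penalty is $(\mathbb ES_\pi^2-\theta^2)/(4H)$. Using $x^+=(x+|x|)/2$, we get

$$W(\pi)=W^*-\frac{\mathbb E\,(|S_\pi|-H)^2}{4H},\qquad W^*=\frac\theta2+\frac H4+\frac{\theta^2}{4H}.$$

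Call a plan *exact* if all its leaves have position $\pm H$. Exact plans have value $W^*$. Let $p$ be the product, over all steps, of the smaller outcome probability. Positions are integers, so every other plan has value at most $W^*-p/(4H)$. With $g=p/(8H)$ and $c=W^*-g$, it remains to show that an exact plan exists if and only if (7) is true.

If (7) is true, go through the layers in order. Use the previous outcome as the guess, and choose the existential bits by a winning strategy. The resulting set is good, so the position is $kK$ with $|k|\le m$. The matching finishing step leads to $\pm H$.

Conversely, consider an exact plan. The position at each node is an average of leaf positions, so it lies in $[-H,H]$. Every path must contain a finishing step. At the first one, the two possible new positions differ by $2H$, so they are $\pm H$, and the old position is a multiple of $K$. Thus, on every path, the pairs preceding the first finishing step form a good set.

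These pairs must appear in order of their layers. Indeed, if layer $j$ preceded layer $j-1$, the outcome in layer $j-1$ could contradict the guess already made, giving a path whose set is not good. Now fix the outcomes of existential layers to $0$. The bits chosen by the plan then form a winning strategy for (7). □

**Proof of Lemma 6.** We reduce from (7). After appending a dummy variable, we may assume that $\mathsf Q_m=\forall$ and $a_m=0$. Let $r=m+1$.

The items are the tuples $(j,k,k',b)$ with *layer* $1\le j\le m$, *tail* and *head* $0\le k\le k'\le r$, and *bit* $b\in\{0,1\}$. In universal layers we keep only the items with $b=\mathbf 1[k'>k]$. There are at least $m(r+1)\ge m+r$ items.

A set of items is a *path* if it has one item per layer, its first tail is $0$, and each later tail equals the preceding head. A path is *good* if its bits satisfy the equation in (7). These conditions are linear in the indicator vector. By Lemma 10(a), there are integers $w'_i$ and $T^*$ such that $F$ is a good path exactly when $w'(F)=T^*$. Put $w_i=mw'_i-T^*$. Proposer then wins exactly when the $m$ accepted items form a good path.

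*Suppose (7) is true.* Proposer builds a path layer by layer, keeping its last head $k$ equal to the number of rejections so far. Initially $k=0$. In layer $j$ she offers items with tail $k$ and heads $k,k+1,\dots,r$, in this order. In an existential layer, she always uses the bit prescribed by a winning strategy for (7). Chooser has only $r-k$ rejections left, so he accepts one of these items, and its head equals the new number of rejections. The final path is good.

*Suppose (7) is false.* Assume the accepted items form the first $j-1$ layers of a path, with last head $k$ (where $k=0$ if $j=1$). Call an offer *regular* if it has layer $j$ and tail $k$. Let $\rho$ be the number of rejections so far. While all offers are regular, Chooser ensures at the start of each layer $j$ that $\rho\le j-1$ and that one of the following holds:

- (I) $\rho<k$;
- (II) $\rho=k$, and (7) is false after substituting the accepted bits.

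Initially (II) holds.

In a layer $j<m$, he accepts the first offer, with one exception. The exception is that (II) holds, the layer is universal, the offer is $(j,k,k,0)$, and setting $u_j=0$ would make the sentence true. He then rejects this offer and accepts the next one. If regular, that offer has head at least $k+1$ and bit $1$, and $u_j=1$ keeps the sentence false.

In every case the new head is at least the new number of rejections. If it is larger, (I) holds. If they are equal, then (II) held before and the accepted bit keeps the sentence false, so (II) holds again.

In layer $m$, if (II) holds, no item completes a good path, because $a_m=0$. If (I) holds, only $r-k+1\le r-\rho$ items complete a path. Chooser rejects these and accepts any other item. He wins in both cases.

It remains to handle a first irregular offer, made while some layer $j<m$ is being filled. Chooser has used at most $m-1$ rejections, so at least two remain. He accepts the offer. Let $i$ be its layer. If $i\le j$, the accepted items cannot be extended to a path, and he wins.

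If $i>j$, he accepts all offers until exactly one of the layers $j,\dots,i-1$ has no accepted item. This may be the case at once. If the game ends before this point, a layer is empty and he wins. Otherwise, any path containing the accepted items has a prescribed tail and head in the remaining layer. At most two items have this layer, tail and head. He rejects them and accepts everything else, so the final set is not a path. □

**Proof of Corollary 7.** Given a quantified Boolean sentence $\Phi$, rename variables and put

$$\exists u_1\,\big[(u_1\wedge\Phi)\vee(\neg u_1\wedge\neg\Phi)\big]$$

into prenex form with $u_1$ first. This sentence is true, and the only successful value $b^*$ of $u_1$ is the truth value of $\Phi$. Convert it to the form (7) and construct the game of Lemma 6. Every winning strategy starts with the item $(1,0,0,b^*)$. Any other first offer is irregular or, once accepted, establishes (I) or (II), and Chooser then wins as in that proof.

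Apply the cardinality reduction of Theorem 5 and then Proposition 1, without centering. An optimal plan $\pi$ for the resulting model satisfies $(J(\pi)-\lambda_0)/\lambda_1>c$, and hence $W(\pi)>c-g>0$. The empty plan has $W=0$, so $\pi$ is nonempty. Extending $\pi$ to a full plan does not decrease $W$, so by (6) the extension is a winning strategy. The first observation of $\pi$ therefore reveals $b^*$.

For the second claim, suppose polynomial-size circuits always exist. Guess one, and interpret any infeasible output as stopping. Its value is a sum over all $(y,x_1,\dots,x_n)$ of terms computable in polynomial time. As in the proof of Theorem 3, a $\#\mathbf P$ oracle evaluates this sum. Conditional planning would then lie in $\mathbf{NP^{PP}}$, and Theorem 5 would give $\mathbf{PSPACE}=\mathbf{NP^{PP}}$. □

**Proof of Corollary 8.** The membership arguments for Theorems 3 and 5 use only that marginal probabilities are computable in polynomial time. This holds for discrete polytrees, and rewards at several variables can be summed.

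For hardness, take an accuracy instance in the cardinality setting with $n\ge3$ features. Root $\mathcal T_n$ at an internal vertex and place $Y$ there. Place the features on $n$ leaves, with their original conditional distributions and cost $1$. Let every other vertex copy its parent. Give all vertices except the features the cost $B+1$. The feasible plans and their values are those of the original instance. □
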